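# Row-Polar LP-Newton with Random Objectives: How the Interior Point Controls the Outer Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Polar LP-Newton (P-LPN) solves a linear program by projecting onto the convex hull of its constraint rows, normalized at a given interior point. We ask how many projections a typical objective needs when the constraints are fixed and arbitrary, and how much the interior point matters.

Consider a polytope with $m$ inequalities in $\mathbb R^n$ and a uniformly random objective direction. If the polytope is well rounded about the interior point, P-LPN finds the exact optimum in $O(\log n+\log\log m)$ expected outer iterations. If the point is only required to be the analytic center, the expectation is $O(n\log m/\log n)$. Both bounds hold for arbitrary real data and extend to Gaussian perturbations of a fixed objective. The first is tight for all $m$, and the second for $2n\le m\le n^n$.

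Without centering, no polynomial bound holds. We construct a polytope with at most $3n$ inequalities and an interior point from which all but a $2^{-\Omega(n)}$ fraction of objectives need $2^{\Omega(\sqrt n)}$ outer iterations. Moving the point to the analytic center reduces the expectation to $O(n)$. All counts exclude inner Wolfe work and are unchanged by corral repair.

## 1 Introduction

Li, Matsuno, and Shi (2026) start from an interior point of an inequality-form LP, move it to the origin, and scale the constraints to $Ax\le\mathbf 1$. Their method P-LPN then applies Newton's method to the distance between the objective ray and the hull of the rows. Each outer iteration costs one nearest-point computation. They bound the number of iterations by $O(n^2\mathcal L)$ for rational input of length $\mathcal L$, and by an exponential corral count for real input.

Their algorithm accepts any interior point, although different points give different hulls. They also consider solving many objectives over one hull. In that setting it is natural to choose the point once and ask what a typical objective then costs. This paper answers that question. Table 1 gives the answer for polynomially many rows.

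**Table 1.** Largest expected number of outer iterations over polytopes with at most $m$ rows, $3n\le m\le n^{O(1)}$, for a uniformly random objective direction.

| Interior point | Expected outer iterations |
|---|---|
| Common center of an inner and an outer ball with radius ratio at most $n$ | $\Theta(\log n)$ |
| Analytic center or centroid | $\Theta(n)$ |
| Arbitrary | $2^{\Omega(\sqrt n)}$ |

The analysis reads P-LPN in the primal space. Each projection produces a feasible point that is exactly optimal for a perturbed objective. Centering controls how soon the perturbation becomes small. For most objectives it then decreases quadratically, although the polytope has no curvature. The number of vertices therefore enters only through a double logarithm.

The paper makes three contributions.

1. *Upper bounds for every polytope.* Theorem 1 bounds the outer count for Gaussian objectives with arbitrary mean. One bound depends on roundness. The other depends on the asymmetry about the interior point and allows arbitrary elongation.
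2. *Matching lower bounds.* Theorems 2 and 3 show that the dependence on dimension, number of rows, and asymmetry is sharp in the stated ranges.
3. *A superpolynomial effect of the interior point.* Theorem 4 gives a normalization that is slow for almost all objectives. In particular, P-LPN is not strongly polynomial, whichever algorithm computes its projections.

Section 2 discusses earlier work, and Section 3 gives the primal formulation. Sections 4–6 prove the three groups of results. Sections 7–8 discuss their scope and conclude.

## 2 Related Work

LP-Newton was introduced for zonotopes by Fujishige et al. (2009), who proved finite termination. The closest work is Li et al. (2026), whose algorithm we analyze without modification. Their Theorem 3 combines a Newton-halving inequality with determinant estimates. Inequality (4) below is a primal form of that inequality, which is familiar from Radzik's (1992) analysis of fractional optimization. We know of no earlier average-case or smoothed bound on the outer count of LP-Newton.

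The inner problem is separate. Disser and Mosis (2026) show that Wolfe's algorithm with its original insertion rule can take exponential time.

The probabilistic analyses of the simplex method by Borgwardt (1987) and Spielman and Teng (2004) randomize the constraints. Black and Criado (2024) fix the polytope and bound the size of a random two-dimensional shadow in terms of edge lengths or subdeterminants. They recall Welzl's observation that such a shadow can have exponential size. Section 6 uses the standard device for such examples, which is to flatten the auxiliary coordinates of an extended formulation.

Quadratic growth for almost every linear objective follows from Alexandrov's theorem; see also Bolte et al. (2011). Lemma 2 is a quantitative version, proved by the sliding-paraboloid argument of Alexandrov–Bakelman–Pucci theory (Caffarelli and Cabré, 1995). Friedlander et al. (2025) use the same Gaussian translation estimate to study exact regularization, and Friedlander (2026) translates optimality cones of 0/1 polytopes. We claim no novelty for this tool.

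The polytope in Section 6 combines the sum-and-minimum recursion of Allamigeon et al. (2018) with a tower of geometric means, in the manner of Ben-Tal and Nemirovski (2001). Moving an analytic center with redundant rows, as in Section 5.2, follows Deza et al. (2008).

## 3 Primal Formulation and Centering Measures

**Problem and algorithm.** Throughout, $n\ge2$, arithmetic is exact, and $\|\cdot\|$ is the Euclidean norm. Let
$$P:=\{x\in\mathbb R^n:Ax\le\mathbf 1\}$$
be bounded, with rows $a_1,\dots,a_m$ and $V\le m^n$ vertices. The chosen interior point is the origin. Put
$$H(w):=\max_{x\in P}w^Tx,\qquad \mathcal Q:=\operatorname{conv}\{0,a_1,\dots,a_m\}=\{w:H(w)\le1\}.$$

For an objective $c\ne0$, P-LPN starts from any $\rho_0$ with $\rho_0\|c\|^2>\max_i a_i^Tc$. Iteration $k$ computes $z_k:=\operatorname{Proj}_{\mathcal Q}(\rho_kc)$. It is *terminal* if $z_k=\rho_kc$. Otherwise it sets
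$$d_k:=\rho_kc-z_k,\qquad h_k:=d_k^Tz_k,\qquad \rho_{k+1}:=h_k/(d_k^Tc).\tag{1}$$
This is Newton's update for the convex function $\rho\mapsto\operatorname{dist}(\rho c,\mathcal Q)$. The radii decrease to $1/H(c)$ in finitely many steps (Li et al., 2026, Section 4).

Let $N$ be the number of iterations, including the terminal one. Every result below holds for every admissible $\rho_0$, which may depend on $c$. Scaling $c$ does not change the admissible target sequences. Corral repair does not change them either (Li et al., 2026, Theorem 4).

**Centering measures.** Let $R:=\max_{x\in P}\|x\|$, and let $r_{\rm in}$ be the distance from the origin to $\partial P$. Define the roundness and the asymmetry by
$$\kappa:=R/r_{\rm in},\qquad \sigma:=\min\{s>0:-P\subseteq sP\}.$$
Then $1\le\sigma\le\kappa$.

The origin is the analytic center exactly when $\sum_ia_i=0$. In that case the numbers $a_i^Tx\le1$ sum to zero for every $x\in P$, so $\sigma\le m-1$. If the origin is the centroid, the Minkowski–Radon inequality gives $\sigma\le n$.

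We also use two forms of John's (1948) theorem. If the maximum-volume inscribed ellipsoid of $P$ is a ball about the origin (*John position*), then $\kappa\le n$. Every origin-symmetric convex body lies between some origin-centered ellipsoid $E$ and $\sqrt nE$.

**Primal iterates.** Put $v_k:=1/\rho_k$. Iteration $k$ is nonterminal exactly when $v_k<H(c)$. For unit $c$, the starting condition implies $v_0c\in P$. For nonterminal $k$, define
$$x_k:=d_k/h_k,\quad w_k:=v_kz_k,\quad t_k:=\rho_k/h_k,\quad r_k:=\|x_k\|,\quad s_k:=\|c-w_k\|.$$

**Lemma 1 (Primal form of the update).** *Let $k$ be nonterminal. Then $x_k=\operatorname{Proj}_P(t_kc)\in\partial P$, and*
$$c=w_k+x_k/t_k,\qquad w_k^Tx_k=H(w_k)=v_k,\qquad \max\{\|w_k\|,s_k\}\le\|c\|.\tag{2}$$
*Moreover,*
$$c^Tx\le v_k+s_k\|x\|\quad(x\in P),\qquad v_{k+1}=c^Tx_k=v_k+s_kr_k.\tag{3}$$
*Every optimum $x^*$ satisfies $r_k\le\|x^*\|$. If $k+1$ is also nonterminal, then*
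$$\frac{r_k}{r_{k+1}}+\frac{s_{k+1}}{s_k}\le1.\tag{4}$$
*In particular, $r_k$ increases, $s_k$ decreases, and $t_{k+1}\ge4t_k$.*

*Proof.* Projection optimality gives $h_k=\max_{q\in\mathcal Q}d_k^Tq$. This is positive because $0\in\operatorname{int}\mathcal Q$. Hence $\max_ia_i^Tx_k=1$, so $x_k\in\partial P$.

For $x\in P$ we have $z_k^Tx\le1=z_k^Tx_k$, which gives the second relation in (2). The first follows from (1). The third follows by expanding $\|w_k+x_k/t_k\|^2$, since $w_k^Tx_k>0$. The vector $t_kc-x_k=t_kw_k$ is normal to $P$ at $x_k$, so $x_k$ is the stated projection.

Since $s_k=r_k/t_k$, relations (1) and (2) and Cauchy–Schwarz give (3). Taking $x=x^*$ in (3) gives $r_k\le\|x^*\|$. Taking $x=x_{k+1}$ gives
$$v_k+s_kr_k+s_{k+1}r_{k+1}\le v_k+s_kr_{k+1},$$
which is (4). The product of the two positive terms in (4) equals $t_k/t_{k+1}$ and is at most $1/4$. ∎

Thus $x_k$ is optimal for an objective at distance $s_k$ from $c$.

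## 4 Random Objectives: Outer-Iteration Bounds

### 4.1 The Approach Phase

We first bound the time needed to make $s_k$ small. The argument is deterministic. A centered polytope has only $n$ relevant length scales, and P-LPN crosses the gap between two of them in a bounded number of steps, however wide that gap is.

**Proposition 1 (Approach from a centered point).** *For every $c\ne0$ and $0<\varepsilon<1$, the number $K$ of nonterminal iterations with $s_k>\varepsilon\|c\|$ satisfies*
$$K\le1+\sqrt n\ln\frac1\varepsilon+2n+\frac{2n}{\ln n}\ln\frac{4\sigma\sqrt n}{\varepsilon}=O\!\left(\frac{n\log(n\sigma/\varepsilon)}{\log n}\right).$$

*Proof.* We have $P\subseteq\sigma(P\cap-P)$. John's theorem for $P\cap-P$ therefore gives an origin-centered ellipsoid with
$$E\subseteq P\subseteq\omega E,\qquad \omega:=\sigma\sqrt n.$$
Let $\alpha_1\le\dots\le\alpha_n$ be its semi-axes, and put $\alpha_{n+1}:=\infty$. A nonterminal iteration has *level* $i$ if $\alpha_i/2<r_k\le\alpha_{i+1}/2$. Since $r_k\ge\alpha_1$, each has a level in $\{1,\dots,n\}$. Levels never decrease.

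We claim that an iteration of level $i$ satisfies
$$v_k\le2\omega\alpha_i\|c\|.\tag{5}$$
For $i=n$, this follows from $v_k<H(c)$. For $i<n$, let $\Pi$ be the orthogonal projection onto the span of the first $i$ axes. The inclusion $E\subseteq P$ gives $v_k=H(w_k)\ge\alpha_{i+1}\|w_k-\Pi w_k\|$. The inclusion $P\subseteq\omega E$ gives $\|\Pi x_k\|\le\omega\alpha_i$. Hence
$$v_k=w_k^Tx_k\le\omega\alpha_i\|c\|+\frac{v_kr_k}{\alpha_{i+1}}\le\omega\alpha_i\|c\|+\frac{v_k}2,$$
which proves (5).

The iterations being counted are $0,\dots,K-1$. Divide the indices $k\le K-2$ into three groups.

The first group consists of those with $r_{k+1}\le\sqrt n\,r_k$. By (4), each has $s_{k+1}\le(1-n^{-1/2})s_k$. Since $s_0\le\|c\|$ and $s_{K-1}>\varepsilon\|c\|$, this group has at most $\sqrt n\ln(1/\varepsilon)$ members.

The second group consists of the remaining indices at which the level changes. It has at most $n$ members.

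For an index in the third group, $k$ and $k+1$ have a common level $i$. Relation (3), together with (5) applied at $k+1$, gives
$$\varepsilon\|c\|r_k<v_{k+1}\le2\omega\alpha_i\|c\|.$$
Thus $\alpha_i/2<r_k<2\omega\alpha_i/\varepsilon$. Any two radii from this group differ by a factor greater than $\sqrt n$. Each level therefore contributes at most $1+2\ln(4\omega/\varepsilon)/\ln n$ members. Adding the three counts proves the bound. ∎

### 4.2 The Quadratic Phase

For the rest of this section, let
$$c:=\bar c+\xi,\qquad \xi\sim\mathcal N(0,I_n),\qquad \Gamma:=\|\bar c\|+\sqrt n.$$
The case $\bar c=0$ is a uniformly random direction. After scaling, a unit objective perturbed by noise of standard deviation $\eta$ has $\Gamma=1/\eta+\sqrt n$. The optimum $x^*$ is almost surely unique.

**Lemma 2 (Quadratic growth).** *Let $0<\delta<1$ and $\mu:=\delta/(4R\sqrt n)$. With probability at least $1-\delta$,*
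$$c^T(x^*-x)\ge\mu\|x^*-x\|^2\qquad\text{for all }x\in P.\tag{6}$$

*Proof.* For $y$ outside finitely many hyperplanes, the strictly convex function $x\mapsto y^Tx+\mu\|x\|^2$ has a unique maximizer $X(y)$ over $P$, and it is a vertex. Put $\Psi(y):=y+2\mu X(y)$. For $x\in P$ and $X=X(y)$,
$$\Psi(y)^T(X-x)\ge\mu(\|x\|^2-\|X\|^2)+2\mu X^T(X-x)=\mu\|X-x\|^2.$$
Thus the objective $\Psi(y)$ satisfies (6), and $X(y)$ is its unique optimum. In particular, $\Psi(y)$ determines $X(y)$ and hence $y$. So $\Psi$ is injective, and it is a translation on each of finitely many pieces.

Let $\phi$ be the standard Gaussian density. Changing variables on each piece, and writing $X=X(\bar c+\xi)$, we get
$$\Pr[(6)]\ge\int\phi(\Psi(y)-\bar c)\,dy=\mathbb E\exp\bigl(-2\mu\,\xi^TX-2\mu^2\|X\|^2\bigr).$$
The right side is at least $1-2\mu R\sqrt n-2\mu^2R^2\ge1-\delta$. ∎

**Theorem 1 (Outer iterations for a Gaussian objective).** *For every bounded $P$ and every $\bar c$,*
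$$\mathbb EN\le\log_4(\kappa\Gamma\sqrt n)+\log_2\log_2V+O(1),\tag{7}$$
$$\mathbb EN\le O\!\left(\frac{n\log(\sigma\Gamma)}{\log n}\right)+\log_2\log_2V.\tag{8}$$
*The implied constants are absolute.*

*Proof.* Fix $0<\delta<1/4$ and a unit vector $e$ with $Re\in P$. Consider four events:

1. inequality (6) holds;
2. $|c^T(x-x')|>\delta V^{-2}\|x-x'\|$ for all distinct vertices $x,x'$;
3. $\|c\|\le\Gamma/\delta$;
4. $|c^Te|\ge\delta$.

Each fails with probability at most $\delta$. The first is Lemma 2, and the third is Markov's inequality. For the second and fourth, a Gaussian variable of variance one lies in $[-a,a]$ with probability at most $a$. Assume that all four hold, and put $r^*:=\|x^*\|$.

*Quadratic convergence.* Since $x_k$ maximizes $w_k$ over $P$,
$$\mu\|x^*-x_k\|^2\le c^T(x^*-x_k)\le(c-w_k)^T(x^*-x_k)\le s_k\|x^*-x_k\|.$$
Hence $r^*-r_k\le s_k/\mu$. If $k+1$ is nonterminal, then (4) and $r_{k+1}\le r^*$ give
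$$s_{k+1}\le s_k\Bigl(1-\frac{r_k}{r^*}\Bigr)\le\frac{s_k^2}{\mu r^*}.\tag{9}$$

Let $k_0$ be the number of nonterminal iterations with $s_k>\mu r^*/2$, and put $j:=\lceil\log_2\log_2(V^2/\delta)\rceil$. Note that $\mu r^*\le1$. If iteration $k_0+j$ occurs and is nonterminal, (9) gives
$$s_{k_0+j}\le\mu r^*2^{-2^j}\le\delta/V^2.$$
By the second event, $w_{k_0+j}$ then ranks the vertices in the same strict order as $c$. So $x_{k_0+j}=x^*$, and the next iteration is terminal. In every case,
$$N\le k_0+j+2\le k_0+\log_2\log_2V+O(\log(1/\delta)).\tag{10}$$

*The bound in terms of $\kappa$.* Lemma 1 gives
$$s_k=r_k/t_k\le4^{-k}r^*s_0/r_0\le4^{-k}r^*\|c\|/r_{\rm in}.$$
Therefore $k_0\le\lceil\log_4(8\kappa\Gamma\sqrt n/\delta^2)\rceil$.

*The bound in terms of $\sigma$.* Both $Re$ and $-Re/\sigma$ lie in $P$, so $r^*\|c\|\ge H(c)\ge\delta R/\sigma$. Consequently
$$\frac{\mu r^*}{2\|c\|}\ge\frac{\delta^4}{8\sigma\sqrt n\,\Gamma^2}.$$
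Proposition 1, with the right side as $\varepsilon$, gives $k_0=O(n\log(\sigma\Gamma/\delta)/\log n)$. Here we used $\Gamma\ge\sqrt n$.

Together with (10), each estimate holds with probability at least $1-4\delta$ and grows at most linearly in $\log(1/\delta)$. Integrating the tails proves (7) and (8). ∎

**Corollary 1 (Standard centers).** *For a uniformly random objective direction:*

1. *if $P$ is in John position, then $\mathbb EN\le2\log_2n+\log_2\log_2m+O(1)$;*
2. *if the origin is the centroid, then $\mathbb EN\le O(n)+\log_2\log_2m$;*
3. *if the origin is the analytic center, then $\mathbb EN=O(n\log m/\log n)$.*

*Proof.* Use $\Gamma=\sqrt n$, $V\le m^n$, $m>n$, and the bounds on $\kappa$ and $\sigma$ from Section 3. ∎

## 5 Matching Lower Bounds

From now on the objective direction is uniformly random.

### 5.1 Rounded Polytopes

**Theorem 2 (Sharpness for rounded polytopes).**

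1. *For the regular simplex centered at the origin, which has $\kappa=n$ and $n+1$ rows, $N=\Omega(\log n)$ with probability $1-o(1)$ as $n\to\infty$.*
2. *For $m\ge12^n$, some polytope with at most $m$ rows and $\kappa\le6$ has $\mathbb EN\ge\log_2\log_2m-\log_2n-O(1)$.*

*Hence, for $m>n\ge6$, the supremum of $\mathbb EN$ over polytopes with at most $m$ rows and $\kappa\le n$ is $\Theta(\log n+\log\log m)$.*

*Proof.* *Part 1.* Put $m=n+1$. In the subspace $\{x\in\mathbb R^m:\sum_ix_i=0\}$, let $P$ be given by $x\ge-\mathbf 1$. Then $H(w)=m\max_iw_i$. Take $c=\xi-\bar\xi\mathbf 1$, where $\xi$ is standard Gaussian in $\mathbb R^m$ and $\bar\xi$ is the average of its coordinates. For $\theta<\max_i\xi_i$, define
$$S_j(\theta):=\sum_{i:\,\xi_i>\theta}(\xi_i-\theta)^j,\qquad F(\theta):=\theta+\frac{S_2(\theta)}{S_1(\theta)}.$$
The function $F$ is continuous. Away from the $\xi_i$, its derivative is $S_0S_2/S_1^2-1$, which is nonnegative by Cauchy–Schwarz. Thus $F$ is nondecreasing.

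The optimality conditions for $x_k=\operatorname{Proj}_P(t_kc)$ give $x_k+\mathbf 1=t_k(\xi-\theta_k\mathbf 1)_+$, where $t_kS_1(\theta_k)=m$. The coordinates of $w_k$ are therefore $\min\{\xi_i,\theta_k\}-\bar\xi+1/t_k$. It follows that
$$v_k=m(\theta_k-\bar\xi+1/t_k),\qquad v_{k+1}=c^T(x_k+\mathbf 1)=m(F(\theta_k)-\bar\xi).$$
Put $u_k:=\bar\xi+v_k/m$. Iteration $k$ is nonterminal exactly when $u_k<\max_i\xi_i$. In that case $u_{k+1}=F(\theta_k)\le F(u_k)$.

Let $\phi$ now be the one-dimensional Gaussian density. For $\theta\ge1$ and $1\le j\le4$,
$$\mathbb E(\xi_1-\theta)_+^j=\phi(\theta)\int_0^\infty t^je^{-\theta t-t^2/2}\,dt=\Theta\bigl(\phi(\theta)/\theta^{j+1}\bigr).$$
Hence, for $1\le\theta\le\sqrt{\ln m}$ and $j=1,2$,
$$\frac{\operatorname{Var}S_j(\theta)}{(\mathbb ES_j(\theta))^2}=O\!\left(\frac{\theta}{m\phi(\theta)}\right)=O\!\left(\sqrt{\frac{\ln m}{m}}\right).$$
Apply Chebyshev's inequality at $\theta=\sqrt l$ for each integer $1\le l\le\ln m$. With probability $1-o(1)$, all these $l$ satisfy
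$$S_1(\sqrt l)>0,\qquad F(\sqrt l)\le\sqrt l+O(1/\sqrt l)\le\sqrt{l+C},$$
where $C$ is an absolute positive integer.

The starting condition is $v_0<\|c\|^2/\max_i(\bar\xi-\xi_i)$. In probability, $\|c\|^2/m\to1$, $\bar\xi\to0$, and the denominator tends to infinity. So $u_0\le1$ with probability $1-o(1)$. By induction, $u_k\le\sqrt{1+Ck}$ and iteration $k$ is nonterminal whenever $1+Ck\le\ln m$.

*Part 2.* Put $\varepsilon:=3m^{-1/n}\le1/4$, and fix a point $o$ with $\|o\|=1/2$. Take as rows an $\varepsilon$-net of the unit sphere about $o$, of size at most $(3/\varepsilon)^n=m$. Then $\mathcal Q$ lies between the balls about $o$ of radii $1-\varepsilon$ and $1$. It therefore lies between the balls about the origin of radii $1/4$ and $3/2$, and polarity gives $\kappa\le6$.

Let $c$ be a unit vector, let $b>0$ be the distance from $o$ to the line $\mathbb Rc$, and put $\gamma:=b^2/64$. The ray leaves the unit ball about $o$ at $\bar\rho:=c^To+\sqrt{1-b^2}$. For $e\ge0$, define
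$$g(e):=\operatorname{dist}((\bar\rho+e)c,\mathcal Q),\qquad g_0(e):=\|(\bar\rho+e)c-o\|-1.$$
Then $g_0\le g\le g_0+\varepsilon$ and $g_0(0)=0$. Also $g_0''=b^2/(1+g_0)^3\ge b^2/8$ on $[0,1]$. By convexity, $g_0(e)-2g_0(e/2)$ is nondecreasing. Therefore
$$D(e):=g(e)-2g(e/2)\ge2\gamma\min\{e,1\}^2-2\varepsilon.\tag{11}$$

Put $e_k:=\rho_k-\bar\rho$. Suppose that $e=e_k>0$ and $D(e)>0$. The secant slope $\vartheta$ of $g$ on $[e/2,e]$ satisfies $0<\vartheta\le g'(e)\le1$. Newton's update gives
$$e_{k+1}\ge e-g(e)/\vartheta=D(e)/\vartheta\ge D(e).\tag{12}$$
The starting condition gives $e_0\ge1-\varepsilon-\sqrt{1-b^2}\ge32\gamma-\varepsilon$. Induction with (11) and (12) now shows that
$$e_k\ge\gamma^{2^{k+1}-1}\qquad\text{whenever }\gamma^{2^{k+1}}\ge2\varepsilon.$$
The terminal iteration has $e_{N-1}\le0$. Hence
$$N>\log_2\log_2\frac1{2\varepsilon}-\log_2\log_2\frac1\gamma.$$
Here $\log_2(1/(2\varepsilon))\ge(\log_2m)/(4n)$. Moreover, $\Pr[b\le t]=O(t)$ uniformly in $n\ge2$, so the last term has bounded expectation. This proves Part 2.

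For the final assertion, the upper bound is (7). If $m<12^n$, then $\log\log m=O(\log n)$ and Part 1 gives the lower bound. Otherwise combine both parts with $N\ge1$. ∎

For fixed $n$, the coefficient of $\log_2\log_2m$ in Part 2 equals the one given by (7).

### 5.2 Centered Polytopes

For unit $c$ and $t>0$, put
$$x(t):=\operatorname{Proj}_P(tc),\qquad w(t):=c-x(t)/t,\qquad v(t):=w(t)^Tx(t)=H(w(t)).$$
Then $0\le v(t)\le H(c)$, and $v_k=v(t_k)$ by Lemma 1. If $P$ is a Cartesian product, $v(t)$ is the sum of the corresponding nonnegative quantities for its factors.

**Lemma 3 (Scales that cannot be skipped).** *Let $M>1$. Suppose that positive numbers $\tau_1,\dots,\tau_L$ satisfy $\tau_{j+1}\ge M\tau_j$ for $j<L$ and $v(\tau_j)\ge\tau_j/M$ for all $j$. Then $N\ge L$.*

*Proof.* We have $w(t)^Tx(t')\le v(t)$ for all $t,t'$. Hence
$$0\le\|w(t)-w(t')\|^2=(w(t)-w(t'))^T\Bigl(\frac{x(t')}{t'}-\frac{x(t)}t\Bigr)\le\Bigl(\frac1{t'}-\frac1t\Bigr)(v(t)-v(t')),$$
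so $v$ is nondecreasing.

Since $v(\tau_1)>0$, the point $\tau_1c$ lies outside $P$. Thus $v_0<\tau_1$. Suppose that $v_k<\tau_{k+1}$ and $k+2\le L$. Then $v_k<v(\tau_{k+2})\le H(c)$, so iteration $k$ is nonterminal and $t_k<\tau_{k+2}$. Lemma 1 gives $v_{k+1}\le r_k\le t_k<\tau_{k+2}$. By induction, iterations $0,\dots,L-2$ are nonterminal. ∎

**Theorem 3 (Sharpness for centered polytopes).** *Let $n$ be sufficiently large.*

1. *For $1\le\sigma_0\le n^n$, the supremum of $\mathbb EN$ over polytopes with at most $n^2$ rows and $\sigma\le\sigma_0$ is $\Theta(n\log(n\sigma_0)/\log n)$.*
2. *For $2n\le m\le n^n$, the supremum over bounded systems with at most $m$ rows and analytic center at the origin is $\Theta(n\log m/\log n)$.*

*Proof.* The upper bounds follow from (8) and Corollary 1. For the lower bounds, put $M:=n^4$ and let $c$ be uniform on the unit sphere.

*A box.* Take $P=\prod_{i=1}^n[-M^i,M^i]$. It has $2n$ rows and $\sigma=1$, and the origin is both its centroid and its analytic center. If $|c_i|\ge1/n$, then at $t=n^2M^i$ the $i$th factor contributes
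$$M^i(|c_i|-n^{-2})\ge t/M$$
to $v(t)$. Each coordinate satisfies $|c_i|\ge1/n$ with probability $1-O(n^{-1/2})$. Lemma 3 gives $\mathbb EN\ge n-O(\sqrt n)$. This settles Part 1 for $\sigma_0<n^{10}$ and Part 2 for $m<n^{10}$.

*A product of polygons.* For an integer $1\le J\le n$, put $\beta_j:=1-j/J$ and
$$Y:=\{(x,y):-1\le x\le M^{J+1},\ \ -1\le y\le M^j+\beta_jx\ \ (j=1,\dots,J)\}.$$
This polygon lies between the discs about the origin of radii $1$ and $2M^{J+1}$. On the interval $JM^j\le x\le M^{j+1}/2$, the $j$th upper line is the lowest one, so it forms part of $\partial Y$.

Call a pair $(c',c'')$ of objective coordinates *good* if $c'\ge1/n$ and $c''\ge2c'$. For a good pair and $t=n^2M^j$, the projection of $t(c',c'')$ onto the $j$th line is $t(c',c'')-\nu(-\beta_j,1)$, where
$$\nu=\frac{t(c''-\beta_jc')-M^j}{1+\beta_j^2}\in\Bigl[\frac t{4n},\,t\Bigr].$$
Its first coordinate lies in $[t/n,2t]\subseteq[JM^j,M^{j+1}/2]$. It is therefore also the projection onto $Y$, and its contribution to $v(t)$ is $\nu M^j/t\ge t/M$.

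Now take $P=\prod_{i=1}^{\lfloor n/2\rfloor}M^{iJ}Y$, with an extra factor $[-1,1]$ if $n$ is odd. If the $i$th pair is good, scaling shows that $v(t)\ge t/M$ at $t=n^2M^{iJ+j}$ for $j=1,\dots,J$. The exponents $iJ+j$ are distinct. Each pair is good with probability bounded below by an absolute constant. Lemma 3 gives $\mathbb EN=\Omega(nJ)$.

This polytope has at most $n^2$ rows and $\sigma\le2M^{J+1}\le n^{4J+6}$. The largest $J$ with $n^{4J+6}\le\sigma_0$ proves Part 1.

For Part 2, let $a$ be the sum of the normalized rows of $Y$. Then $\|a\|\le2$. Add $4M^{J+1}$ copies of the row $-a/(4M^{J+1})$. These rows are redundant, and they make the sum of all rows zero. Doing this in every polygonal factor leaves $P$ and $\mathcal Q$ unchanged and puts the analytic center at the origin. The system has at most $n^{4J+6}$ rows. The largest $J$ with $n^{4J+6}\le m$ proves Part 2. ∎

## 6 An Off-Center Point: A Superpolynomial Bound

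Seen from a point near its tip, the region $|y|\le t^{1-1/p}$ resembles a cone that keeps narrowing as the scale grows. P-LPN needs many steps to move along such a region. We first approximate the region using only $O(\log^2p)$ inequalities.

Fix an integer $\ell\ge2$, and put $p:=2^\ell$, $q:=3\ell+1$, and $\Lambda_i:=2^{2^i}$. For scalars $a,b\ge0$, start from $(a^{(q)},b^{(q)}):=(a,b)$ and compute, for $i=q,\dots,2$,
$$a^{(i-1)}:=\Lambda_i^{-1/4}\,\frac{a^{(i)}+b^{(i)}}2,\qquad b^{(i-1)}:=\Lambda_i^{1/4}\min\{a^{(i)},b^{(i)}\}.$$
Put $G(a,b):=\min\{a^{(1)},b^{(1)}\}$. Finally, define $f_0(t):=1$, $f_i(t):=G(t,f_{i-1}(t))$, and $f:=f_\ell$.

**Lemma 4 (A polyhedral power function).** *We have $f(t)\le t^{1-1/p}$ for $t\ge0$, and $f(t)\ge4^{-q}t^{1-1/p}$ for $1\le t\le2^{p^3}$.*

*Proof.* In each step of the recursion, the new product of the pair lies between one half of the old product and the old product. Thus $G(a,b)\le\sqrt{ab}$.

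If $a^{(i)}/b^{(i)}\in[\Lambda_i^{-1},\Lambda_i]$, the ratio of their average to their minimum lies in $[1,\Lambda_i]$. Hence $a^{(i-1)}/b^{(i-1)}\in[\Lambda_{i-1}^{-1},\Lambda_{i-1}]$. Since $\Lambda_1=4$, it follows that
$$G(a,b)\ge\tfrac12\sqrt{2^{1-q}ab}\ge2^{-q}\sqrt{ab}\qquad\text{if }a/b\in[\Lambda_q^{-1},\Lambda_q].$$

Induction gives $f_i(t)\le t^{1-2^{-i}}$. For $1\le t\le2^{p^3}$, it also gives $f_i(t)\ge4^{-q}t^{1-2^{-i}}$. The lower estimate for $G$ applies at each stage because the induction hypothesis implies
$$1\le t/f_{i-1}(t)\le4^q2^{p^3}\le2^{2p^3}=\Lambda_q.\qquad∎$$

**Theorem 4 (Almost all objectives can be slow).** *For every sufficiently large $n$, there is a bounded system $Ax\le\mathbf 1$ in $\mathbb R^n$ with at most $3n$ rows such that*
$$N\ge2^{\Omega(\sqrt n)}\qquad\text{with probability }1-2^{-\Omega(n)}.$$
*When the same system is normalized at its analytic center, $\mathbb EN=O(n)$.*

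*Proof.* The last statement is Corollary 1, because a translation does not change the objective.

*Construction.* Take $\ell:=\lfloor\sqrt{n/13}\rfloor$ and $T:=2^p$. For large $n$, we have $T\ge\max\{4^q,2\sqrt n+2\}$. The computation of $f$ involves $\ell(6\ell+1)$ quantities, including its output. Give each one a nonnegative variable, and collect these variables in $\zeta$. The other variables are $y\in\mathbb R$ and $u\in\mathbb R^{n_1}$, where $n_1:=n-1-\ell(6\ell+1)\ge n/2$.

Bound each component of $\zeta$ above by its defining expression, with $t=\mathbf 1^Tu$ and with earlier quantities replaced by their variables. A minimum gives two inequalities. Also impose
$$u\ge0,\qquad \mathbf 1^Tu\le T^{p^2},\qquad |y|\le\zeta_{\rm out}.$$
These are at most $3n$ inequalities, and they define a bounded set. Every defining expression is nondecreasing in its arguments. The projection onto $(u,y)$ is therefore
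$$Z:=\{(u,y):u\ge0,\ \mathbf 1^Tu\le T^{p^2},\ |y|\le f(\mathbf 1^Tu)\}.$$

The set contains the origin. It also has an interior point: take small $u>0$ and $y=0$, and choose each component of $\zeta$ in turn strictly between zero and its bound. Rescale $\zeta$ so that $\|\zeta\|\le1/2$ on the whole set. Then normalize at an interior point of norm at most $1/2$, which exists by convexity. The resulting polytope $P$ is within Hausdorff distance $1$ of $Z\times\{0\}$.

Write the unit objective as $c=(c_u,c_y,c_\zeta)$, and assume
$$\beta:=\|(c_u)_+\|>0,\qquad |c_y|\ge1/T.$$
This fails with probability at most $2^{-n_1}+O(\sqrt n/T)=2^{-\Omega(n)}$.

*Distant points.* Let $x\in P$ have norm $r\ge T^{pj}$, where $j\ge1$. Choose $(u,y)\in Z$ with $\|x-(u,y,0)\|\le1$. Then $\|u\|\le r+1$ and $\mathbf 1^Tu\le2\sqrt n\,r$. Lemma 4 gives $|y|\le2\sqrt n\,T^{-j}r$. Since $c_u^Tu\le\beta\|u\|$, we obtain
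$$|y|+2\le T^{1-j}r,\qquad c^Tx\le\beta r+|y|+2\le(\beta+T^{1-j})r.\tag{13}$$

This also controls the start. If $v_0\ge T^{3p}$, apply (13) with $j=3$ to $x=v_0c\in P$. It gives $v_0/T\le|y|+1\le v_0/T^2$, which is impossible. Hence $v_0<T^{3p}$.

*One iteration.* Suppose that $v_k\le T^{p(j-1)}$ with $1\le j\le p-3$. Put
$$\varrho:=T^{pj},\qquad u:=\varrho\,(c_u)_+/\beta,\qquad y:=\operatorname{sign}(c_y)\,T^{-j-1}\varrho.$$
Then $\varrho\le\mathbf 1^Tu\le\sqrt n\,\varrho\le T^{p^2}$. Lemma 4 gives $f(\mathbf 1^Tu)\ge4^{-q}T^{-j}\varrho\ge|y|$, so $(u,y)\in Z$. Thus some $x'\in P$ satisfies
$$c^Tx'\ge\varrho(\beta+T^{-j-2})-1,\qquad \|x'\|\le\varrho(1+T^{-2j-2})+1.$$
Since $v_k+2\le3T^{-p}\varrho$,
$$c^Tx'-v_k-(\|x'\|-\varrho)_+\ge\varrho\bigl(\beta+T^{-j-2}-T^{-2j-2}-3T^{-p}\bigr)>\varrho(\beta+T^{-j-3}).$$
In particular $c^Tx'>v_k$, so iteration $k$ is nonterminal. By (3) and $s_k\le1$, the left side is at most $s_k\varrho$. Hence $s_k>\beta+T^{-j-3}$.

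If $r_k\ge T^{p(j+4)}$, then (3) and (13) would give $s_kr_k<c^Tx_k\le(\beta+T^{-j-3})r_k$, a contradiction. Therefore
$$v_{k+1}\le r_k<T^{p(j+4)}.$$

Apply this with $j=5k+4$. By induction, $v_k\le T^{p(5k+3)}$ and iteration $k$ is nonterminal whenever $5k+7\le p$. Thus $N>(p-7)/5=2^{\Omega(\sqrt n)}$. ∎

The coefficients of this system have superpolynomial encoding length, so Theorem 4 is consistent with the $O(n^2\mathcal L)$ bound.

## 7 Discussion

For P-LPN, finding a strictly feasible point and finding a good normalization are different tasks. The artificial Phase I of Li et al. (2026, Appendix C) maximizes $\theta$ subject to $Ax+\theta\mathbf 1\le b$ and $\theta\le1$. On the system of Theorem 4, where $b=\mathbf 1$, its unique optimum is $(x,\theta)=(0,1)$. It therefore returns the slow interior point. A centering step after Phase I removes this behavior for random objectives, and its cost can be shared by all objectives over the same constraints.

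### Limitations

The results count exact projections for bounded feasible regions. They include neither inner Wolfe work nor the cost of centering or rounding.

Translation preserves the distribution of the objective, but linear rescaling generally does not. After rounding a polytope, (7) applies to objectives that are Gaussian with identity covariance in the new coordinates.

We do not claim that the dependence on $\kappa$ or $\|\bar c\|$ is sharp. The lower bound at the analytic center uses redundant rows when $m\ge n^{10}$.

## 8 Conclusion

For a fixed polytope with polynomially many rows and a random objective, the largest expected outer count of P-LPN is logarithmic after rounding, linear after centering, and superpolynomial from an arbitrary interior point. The first two orders are exact and do not depend on the encoding of the data. For an arbitrary point and $O(n)$ rows, a gap remains between the lower bound $2^{\Omega(\sqrt n)}$ and the corral bound $2^{O(n)}$.
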